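# Barrier Methods for Linear Programming: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gill, Murray, Ponceleón and Saunders analyzed four Newton barrier methods for linear programming with the barrier parameter held fixed. We give a short common convergence proof that needs no second-order expansion, null-space basis or condition-number estimate. The constraints are assumed to have full rank and a strictly feasible point, and the feasible region is assumed bounded. (For the dual method, the last two assumptions refer to the dual region.) For two of the methods, a nonempty bounded solution set may replace the bounded region.

The principal method is a primal-dual method that allows infeasible iterates and arbitrary dual slacks in a fixed positive box. Its convergence is proved under the descent condition on the penalty parameter that the original proof uses. An example shows that this condition cannot be replaced by the requirement that the parameter be sufficiently large. When a simple safeguard is added, convergence holds for every penalty parameter above an explicit threshold.

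**Key words.** Linear programming, barrier methods, primal-dual methods, backtracking, exact penalty functions

## 1. Introduction

We consider the linear program

$$
\underset{x}{\text{minimize}}\ \ c^Tx \qquad \text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}
$$

with $A\in\mathbb{R}^{m\times n}$, and Newton methods that seek the point on its central path belonging to a given barrier parameter.

Gill, Murray, Ponceleón and Saunders [4] give convergence results for four such methods. Their principal result (Lemmas 7.3 and 7.4) concerns a primal-dual method with an $\ell_1$ merit function. Its iterates need not be feasible, and its dual variables may be updated independently of the primal step. The other results concern a feasible primal method (Theorem 2.1) and two methods that reduce the residual of the optimality conditions (Theorems 4.1 and 6.1).

Sections 2 to 4 treat all four methods in the same way. The iterates are shown to lie in a compact set, and a single lemma on backtracking identifies their limit points. Two observations keep the infeasible cases short.

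First, throughout a run the $\ell_1$ merit function coincides with one smooth function, which is a barrier function with a shifted cost vector. The feasible primal method and the infeasible primal-dual method therefore have the same proof. That proof also covers the weaker boundedness assumption that is analyzed separately in [4, Section 8].

Second, for the two residual methods, one orthogonality relation keeps the iterates away from the boundary. It replaces the estimates in [4, Lemmas 4.2, 4.3, 6.1 and 6.2].

Theorems 2.1, 4.1 and 6.1 of [4] are obtained in full. The primal-dual result needs a qualification. It is stated in [4] for a sufficiently large penalty parameter $\rho$, and its proof takes this to mean that a descent inequality holds at every iterate. We prove the result under a weaker form of that inequality. We do not prove it for all large $\rho$ without such a condition, because Section 5.1 shows that this statement is false. Section 5.2 proves it for a safeguarded method that differs from the original only at iterates where the descent condition fails.

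The ingredients have well-known antecedents. The backtracking lemma is a version of the standard limit-point argument (see Bertsekas [2, Proposition 1.2.1]), and for the feasible method alone our proof is the standard one. The relation between descent for an $\ell_1$ merit function and the size of the multipliers goes back to Han [5]. The residual is observed in [4] to keep its sign within an iteration; here that fact is used for the whole run. Boyd and Vandenberghe [3, Section 10.3.3] analyze Newton's method with a residual merit function, but they assume a uniform bound on the inverse Jacobian, which is the main point to be established here. Comparing an iterate with a convex combination of the initial point and a feasible point is a familiar device for infeasible interior methods (see Wright [9, Chapter 6]). Armand, Gilbert and Jan-Jégou [1] analyze a related exact-penalty interior method for strongly convex problems. Our proofs use no result from these works.

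### 1.1. Notation and Assumptions

The barrier parameter $\mu>0$ is fixed, and $A$ has full row rank. The subscript $i$ counts iterations and $j$ indexes components. We write $e$ for a vector of ones, $\|\cdot\|$ for the two-norm, and $X$, $Z$, $U$ for the diagonal matrices formed from vectors $x$, $z$, $u$. For $x>0$, let

$$
B(x)=c^Tx-\mu\sum_{j=1}^n\ln x_j,\qquad g(x)=\nabla B(x)=c-\mu X^{-1}e,\qquad r(x)=Ax-b,
$$

with $g_i=g(x_i)$ and $r_i=r(x_i)$. The point sought is the solution $v^*=(x^*,y^*,z^*)$ of

$$
r(x)=0,\qquad g(x)=A^Ty,\qquad z=\mu X^{-1}e,\qquad x>0. \tag{1.2}
$$

There is at most one solution, because $B$ is strictly convex and $A$ has full row rank. Its existence will follow from the proofs.

Each convergence theorem uses one of the following assumptions.

- **(P)** The feasible region of (1.1) is bounded and contains a point $\hat x>0$.
- **(S)** The solution set of (1.1) is nonempty and bounded, and there is a feasible point $\hat x>0$.
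- **(D)** The region $\{(y,z): A^Ty+z=c,\ z\ge0\}$ is bounded and contains a point $(\hat y,\hat z)$ with $\hat z>0$.

Note that (P) implies (S).

## 2. The Linesearch

Let $\Omega$ be the open set of vectors for which certain designated components are positive, let $\phi$ be a merit function on $\Omega$, and fix $\eta,\omega\in(0,1)$. Each method generates iterates $v_{i+1}=v_i+\alpha_id_i$ in $\Omega$. If $d_i=0$, we put $s_i=0$ and $\alpha_i=1$. Otherwise we require $\phi$ to be differentiable at $v_i$, with *slope*

$$
s_i=\nabla\phi(v_i)^Td_i<0 .
$$

Let $\beta_i\in(0,\infty]$ be the step along $d_i$ to the boundary of $\Omega$, and let $\bar\alpha_i=\min\{1,\omega\beta_i\}$. The steplength $\alpha_i$ is the first of $\bar\alpha_i,\ \bar\alpha_i/2,\ \bar\alpha_i/4,\dots$ that satisfies

$$
\phi(v_i+\alpha d_i)\le\phi(v_i)+\eta\alpha s_i. \tag{2.1}
$$

Such a step exists because $s_i<\eta s_i$. This is the Goldstein–Armijo rule used in [4].

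**Lemma 2.1.** *Suppose that $(v_i,d_i)\to(\bar v,\bar d)$ along a subsequence, where $\bar v\in\Omega$ and $\phi$ is continuously differentiable near $\bar v$. Then $\nabla\phi(\bar v)^T\bar d=0$.*

**Proof.** Along the subsequence, $s_i\to\bar s=\nabla\phi(\bar v)^T\bar d\le0$. Suppose that $\bar s<0$, so that $\bar s<\eta\bar s$. By continuity there is an $a\in(0,1]$ such that, for all large $i$ in the subsequence,

$$
v_i+\alpha d_i\in\Omega\quad\text{and}\quad\nabla\phi(v_i+\alpha d_i)^Td_i\le\eta s_i\qquad(0\le\alpha\le a).
$$

Integration shows that every $\alpha\le a$ satisfies (2.1). Since $\bar\alpha_i\ge\omega a$, it follows that $\alpha_i\ge\omega a/2$. Thus $\phi$ decreases by at least a fixed positive amount infinitely often. This is impossible, because the nonincreasing sequence $\{\phi(v_i)\}$ has limit $\phi(\bar v)$. ∎

## 3. Methods with a Barrier Merit Function

### 3.1. The Primal and Primal-Dual Methods

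At a point $(x,y,z)$ with $x>0$ and $z>0$, the primal-dual Newton equations are

$$
Z\Delta x+X\Delta z=\mu e-Xz,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad A\Delta x=-r.
$$

Put $p=\Delta x$, $\lambda=y+\Delta y$ and $H=ZX^{-1}$. The equations become $z+\Delta z=c-A^T\lambda$ and

$$
Hp+g=A^T\lambda,\qquad Ap=-r. \tag{3.1}
$$

The vector $y$ does not appear in (3.1), so the sequence $\{y_i\}$ may be arbitrary. We allow two rules for $z_i$.

- The *primal rule* is $z_i=\mu X_i^{-1}e$, which gives $H=\nabla^2B(x_i)$.
- The *primal-dual rule* permits any $z_i$ with $\sigma e\le z_i\le\tau e$, where $0<\sigma\le\tau$ are fixed.

The merit function is $M(x)=B(x)+\rho\|r(x)\|_1$ on $\Omega=\{x:x>0\}$, with $\rho\ge0$ fixed.

**Algorithm M** (Barrier Merit-Function Algorithm)

> Choose $x_0>0$;
> **for** $i=0,1,2,\dots$ **do**
> &emsp;Select $z_i$ by the chosen rule;
> &emsp;Solve (3.1) at $(x_i,z_i)$ for $(p_i,\lambda_i)$;
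> &emsp;Find $\alpha_i$ by backtracking on $M$, and set $x_{i+1}=x_i+\alpha_ip_i$;
> **end do**

With the primal-dual rule, this is the inner iteration of Algorithm PD of [4]. With the primal rule and $r_0=0$, it is the projected Newton barrier method.

Since $r(x_i+\alpha p_i)=(1-\alpha)r_i$ and no trial step exceeds one, every iterate and trial point has residual $\gamma r_0$ for some $\gamma\in[0,1]$. At all such points, $M$ agrees with the smooth function

$$
\phi(x)=B(x)+\rho\,\xi^Tr(x),\qquad \xi=\operatorname{sign}(r_0).
$$

The linesearch on $M$ is therefore the linesearch of Section 2 on $\phi$, with slope

$$
s_i=g_i^Tp_i-\rho\|r_i\|_1. \tag{3.2}
$$

### 3.2. Convergence

Fix $\epsilon>0$. We say that the *descent condition* holds at $(x,z)$ if

$$
g^Tp\le(\rho-\epsilon)\|r\|_1. \tag{3.3}
$$

The inequality that is applied at every iterate in the proof of [4, Lemma 7.3] implies (3.3) with $\epsilon=1$.

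**Lemma 3.1.** *For $x>0$ and $z>0$, the system (3.1) has a unique solution. This solution depends continuously on $(x,z)$ and satisfies*

$$
g^Tp=-p^THp-\lambda^Tr. \tag{3.4}
$$

*Hence (3.3) holds if $r=0$ or if $\rho\ge\|\lambda\|_\infty+\epsilon$. In particular, on any given compact set of positive pairs $(x,z)$, it holds for all sufficiently large $\rho$.*

**Proof.** The system is nonsingular because $H$ is positive definite and $A$ has full row rank, and its data are continuous in $(x,z)$. Multiplying its first equation by $p^T$ gives (3.4), and so $g^Tp\le\|\lambda\|_\infty\|r\|_1$. By continuity, $\lambda$ is bounded on compact sets. ∎

**Lemma 3.2.** *If* (S) *holds, then $\{x>0: B(x)\le C,\ \|r(x)\|\le C\}$ is compact for every constant $C$.*

**Proof.** Points of this set satisfy $c^Tx\le C+n\mu\ln\|x\|$. If the set were unbounded, a limit point $u$ of $x/\|x\|$ as $\|x\|\to\infty$ would satisfy $u\ge0$, $u\neq0$, $Au=0$ and $c^Tu\le0$. Adding positive multiples of $u$ to a solution of (1.1) would then give an unbounded set of solutions. So the set is bounded. It is closed because $B(x)\to+\infty$ as $x$ approaches any boundary point of $\Omega$. ∎

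**Theorem 3.1.** *Assume* (S), *and apply Algorithm* M *with either rule from any $x_0>0$. If the descent condition (3.3) holds at every iterate reached, then every linesearch terminates and*

$$
x_i\to x^*,\qquad \Delta x_i\to0,\qquad y_i+\Delta y_i\to y^*,\qquad z_i+\Delta z_i\to z^*. \tag{3.5}
$$

**Proof.** By (3.2) and (3.3), $s_i\le-\epsilon\|r_i\|_1$. If $r_i=0$, then $s_i=-p_i^TH_ip_i$ by (3.4). Thus $s_i<0$ unless $p_i=0$, and every linesearch terminates.

We have $B(x_i)\le M(x_i)\le M(x_0)$ and $\|r_i\|\le\|r_0\|$. By Lemma 3.2 the $x_i$ lie in a compact set of positive vectors, and under either rule so do the $z_i$. By Lemma 3.1 the sequence $(x_i,z_i,p_i,\lambda_i)$ is bounded, and (3.1), (3.3) and (3.4) hold at each of its limit points.

Let bars denote values at such a limit point. Lemma 2.1 and (3.3) give

$$
0=\bar g^T\bar p-\rho\|\bar r\|_1\le-\epsilon\|\bar r\|_1 .
$$

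Hence $\bar r=0$ and $\bar g^T\bar p=0$. Now (3.4) gives $\bar p=0$, and (3.1) gives $\bar g=A^T\bar\lambda$. By (1.2), every limit point has $(\bar x,\bar p,\bar\lambda)=(x^*,0,y^*)$. This proves the first three limits, and the fourth follows from $z_i+\Delta z_i=c-A^T\lambda_i$. ∎

If $r_0=0$, then every $r_i$ is zero, $M=B$ at every trial point, and (3.3) is automatic. This gives the following result, which contains [4, Theorem 2.1].

**Corollary 3.1.** *If* (S) *holds and $x_0$ is strictly feasible, then Algorithm* M *satisfies (3.5) under either rule, whatever the value of $\rho$.* ∎

## 4. Methods with a Residual Merit Function

### 4.1. The Primal and Dual Methods

With $v=(x,y,z)$, the conditions (1.2) may be written as $f(v)=0$, where

$$
f(v)=\begin{pmatrix}h\\ t\\ r\end{pmatrix},\qquad t=c-A^Ty-z,\qquad r=Ax-b .
$$

There are two choices for the first block:

$$
\begin{aligned}
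&\textit{primal form:}&& h=z-\mu X^{-1}e,&&\Omega=\{v:x>0\};\\
&\textit{dual form:}&& h=x-\mu Z^{-1}e,&&\Omega=\{v:z>0\}.
\end{aligned}
$$

In both forms the Jacobian $J$ is nonsingular on $\Omega$. Indeed, a null vector $(\delta x,\delta y,\delta z)$ has $A\,\delta x=0$ and $\delta z=-A^T\delta y$, so that $\delta x^T\delta z=0$. The first block gives $\delta z=-D\,\delta x$ for a positive diagonal matrix $D$. Hence $\delta x=\delta z=0$, and then $\delta y=0$.

The Newton direction $d=-J^{-1}f$ is therefore continuous on $\Omega$. Where $f\ne0$, the merit function $\phi=\|f\|$ is smooth and

$$
\nabla\phi^Td=-\|f\|. \tag{4.1}
$$

With the linesearch of Section 2, the two forms give the inner iterations of Algorithms PPD and DPD of [4]. Since $t$ and $r$ are affine in $v$, there are numbers $\gamma_i\in[0,1]$ such that

$$
t_i=\gamma_it_0,\qquad r_i=\gamma_ir_0. \tag{4.2}
$$

### 4.2. Convergence

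**Lemma 4.1.** *Let $L$ be a subspace of $\mathbb{R}^n$ that contains no nonzero nonnegative vector, and let $\{w_i\}$ lie in a compact set of positive vectors. Suppose that $u_i>0$, that $u_i-w_i\in L$, and that the orthogonal projections $q_i$ of $\mu U_i^{-1}e$ onto $L$ are bounded. Then $\{u_i\}$ lies in a compact set of positive vectors.*

**Proof.** The $u_i$ are bounded, since otherwise some limit point of $u_i/\|u_i\|$ would be a nonnegative unit vector in $L$. The vector $\mu U_i^{-1}e-q_i$ is orthogonal to $w_i-u_i$, which means that

$$
\mu\sum_{j=1}^n\frac{(w_i)_j}{(u_i)_j}=n\mu+q_i^T(w_i-u_i).
$$

The right-hand side is bounded. The terms on the left are positive, with numerators bounded away from zero. So the denominators are bounded away from zero. ∎

**Theorem 4.1.** *Apply Newton's method with backtracking on $\|f\|$ to the primal form under* (P), *or to the dual form under* (D). *Then $v_i\to v^*$ from every $v_0\in\Omega$.*

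**Proof.** Since $\|f(v_i)\|$ is nonincreasing, $h_i$, $t_i$ and $r_i$ are bounded. We apply Lemma 4.1 with the following choices:

$$
\begin{aligned}
&\text{primal form:}&&u_i=x_i,&&w_i=\gamma_ix_0+(1-\gamma_i)\hat x,&&L=\operatorname{null}(A);\\
&\text{dual form:}&&u_i=z_i,&&w_i=\gamma_iz_0+(1-\gamma_i)\hat z,&&L=\operatorname{range}(A^T).
\end{aligned}
$$

In each case $u_i-w_i\in L$ by (4.2), and $L$ contains no nonzero nonnegative vector because the relevant feasible region is nonempty and bounded. The projections $q_i$ are bounded because, in the two cases respectively,

$$
\mu X_i^{-1}e=(c-h_i-t_i)-A^Ty_i\qquad\text{and}\qquad A(\mu Z_i^{-1}e)=b+r_i-Ah_i .
$$

Thus $u_i$ is bounded, with components bounded away from zero. The other member of the pair $(x_i,z_i)$ equals $h_i+\mu U_i^{-1}e$ and is bounded. So is $y_i$, since $A^Ty_i=c-z_i-t_i$. Hence $\{v_i\}$ lies in a compact subset of $\Omega$.

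A limit point $\bar v$ with $f(\bar v)\ne0$ would have nonzero slope by (4.1), contrary to Lemma 2.1. Every limit point therefore solves $f=0$ and equals $v^*$. ∎

This proves Theorems 4.1 and 6.1 of [4].

## 5. The Penalty Parameter

It is tempting to remove the descent condition from Theorem 3.1 by choosing $\rho$ large enough for a compact set that contains the iterates. However, that set is determined by $M(x_0)=B(x_0)+\rho\|r_0\|_1$, and it grows with $\rho$ when $r_0\ne0$. The same circularity occurs in [4], where $\rho$ is chosen in Lemma 7.2 by reference to a level set of $M$. This section shows that the difficulty is real and gives a remedy. It is not needed for the preceding proofs.

### 5.1. A Counterexample

Wächter and Biegler [8] showed that linesearch interior methods for nonlinear programming can stall at infeasible points, and Sporre and Forsgren [7] related such behavior to diverging multipliers. The following example has linear constraints and exploits the freedom in $z_i$.

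**Theorem 5.1.** *Let $\mu=1$, $\omega=0.99$ and $0<\eta\le\frac13$. There are a problem satisfying* (P), *a point $x_0>0$ and a single sequence $\{z_i\}$ with $0.07e\le z_i\le80e$ such that, for arbitrarily large values of $\rho$, Algorithm* M *reaches an infeasible point at which no step along $p_i$ decreases $M$ or satisfies (2.1).*

**Proof.** Take

$$
A=\begin{pmatrix}-1&1&0&0&1\\0&0&-1&1&1\\1&0&1&0&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\2\\1\end{pmatrix},\qquad c=(0,0,0,0,\tfrac12)^T .
$$

The matrix has full row rank, and the feasible region is bounded and contains $(\frac13,2,\frac13,2,\frac13)$. Let $\theta_i=(0.11)^i$ and define

$$
x_i=\begin{cases}(11\theta_i,\ 11\theta_i,\ \theta_i,\ \theta_i,\ 2)&\text{for even } i,\\ (\theta_i,\ \theta_i,\ 11\theta_i,\ 11\theta_i,\ 2)&\text{for odd } i.\end{cases}
$$

Then $r_i=(0,0,1+12\theta_i)$.

We first choose $z_i$ so that $x_{i+1}$ is the first trial point from $x_i$. The problem is unchanged when the first two pairs of variables are exchanged along with the first two constraints, so it suffices to consider even $i$. Put

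$$
a_i=\frac{10.68\,\theta_i}{1+12\theta_i}<1,\qquad p_i=\frac{x_{i+1}-x_i}{a_i}=\frac{\theta_i}{a_i}\,(-10.89,\,-10.89,\ 0.21,\ 0.21,\ 0),
$$

$$
\lambda_i=\frac{1}{11\theta_i}\,(-2,\ 6,\,-4),\qquad z_i=\frac{a_i}{\theta_i}\Big(\frac1{10.89},\ \frac1{10.89},\ \frac1{2.31},\ \frac{17}{2.31},\ 1\Big).
$$

Since $0.82<a_i/\theta_i<10.68$, the vector $z_i$ satisfies the stated bounds. We have

$$
g_i=-\frac{(1,\ 1,\ 11,\ 11,\ 0)}{11\theta_i},\qquad A^T\lambda_i=\frac{(-2,\,-2,\,-10,\ 6,\ 0)}{11\theta_i},
$$

and consequently

$$
Ap_i=-r_i,\qquad Z_ip_i=\big(-1,\,-1,\ \tfrac1{11},\ \tfrac{17}{11},\ 0\big)=X_i(A^T\lambda_i-g_i).
$$

Thus $(p_i,\lambda_i)$ solves (3.1). The step $a_i$ multiplies both decreasing components of $x_i$ by $0.01$, so $a_i=0.99\beta_i=\bar\alpha_i$. None of these quantities depends on $\rho$.

Now let $R_i=\rho a_i\|r_i\|_1=10.68\,\rho\,\theta_i$. Direct substitution gives

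$$
M(x_{i+1})-M(x_i)=-4\ln(0.11)-R_i<9-R_i,\qquad a_is_i=1.56-R_i .
$$

Given any $k\ge1$, choose $\rho=1.5/(10.68\,\theta_k)$. For $i<k$ we have $R_i\ge1.5/0.11>13.5$, and hence

$$
9-R_i<-R_i/3\le\eta\,(1.56-R_i).
$$

The first trial step is therefore accepted at iterations $0,\dots,k-1$, and the algorithm reaches $x_k$. There $a_ks_k=0.06>0$. By convexity, $M(x_k+\alpha p_k)\ge M(x_k)+\alpha s_k$, so no positive step decreases $M$ or satisfies (2.1). Finally, $\rho\to\infty$ as $k\to\infty$. ∎

### 5.2. A Safeguarded Method

Let $p_i^0$ be the direction obtained from (3.1) when $r_i$ is replaced by zero. It requires only one more solve with the same matrix. The *safeguarded algorithm* is Algorithm M with one change:

> If (3.3) fails at $(x_i,z_i)$, search along $p_i^0$ instead of $p_i$.

Steps that reduce a barrier function while leaving the infeasibility unchanged are a known device; see, for example, the stabilization steps of Hinder and Ye [6].

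In the next theorem, $\Delta x_i$, $\Delta y_i$ and $\Delta z_i$ retain their meanings from Section 3.1. The point $v^*$ exists by Corollary 3.1 applied with $x_0=\hat x$.

**Theorem 5.2.** *Assume* (S), *and let $\rho>\|y^*\|_\infty+\epsilon$. Then the safeguarded algorithm satisfies (3.5), under either rule and from every $x_0>0$.*

**Proof.** A step along $p_i^0$ leaves the residual unchanged, and its slope is $g_i^Tp_i^0=-(p_i^0)^TH_ip_i^0$. As before, therefore, $M=\phi$ at all trial points, every linesearch terminates, and the pairs $(x_i,z_i)$ lie in a compact set of positive vectors.

Consider a limit point of $(x_i,z_i,p_i,\lambda_i)$. If it is approached by a subsequence on which (3.3) holds, the last paragraph of the proof of Theorem 3.1 applies.

Otherwise it is approached by a subsequence on which $p_i^0$ is used. Lemma 2.1 gives $\bar p^0=0$, so $\bar g=A^T\bar y$ for some $\bar y$. The convexity of $B$ implies that

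$$
0\le(\bar g-g(x^*))^T(\bar x-x^*)=(\bar y-y^*)^T\bar r .
$$

Since (3.3) fails along the subsequence and $A\bar p=-\bar r$, we obtain

$$
(\rho-\epsilon)\|\bar r\|_1\le\bar g^T\bar p=-\bar y^T\bar r\le-(y^*)^T\bar r\le\|y^*\|_\infty\|\bar r\|_1 .
$$

Hence $\bar r=0$, and so $\bar p=\bar p^0=0$ and $\bar g=A^T\bar\lambda$. In both cases $(\bar x,\bar p,\bar\lambda)=(x^*,0,y^*)$, and (3.5) follows. ∎

## 6. Further Comments

The inner iterations in [4] stop when a continuous measure of optimality, which vanishes at the solution of (1.2), falls below a positive tolerance. Under their respective hypotheses, Theorems 3.1, 4.1 and 5.2 show that this happens after finitely many steps. Like the corresponding results of [4], they concern a fixed $\mu$ and give no bound on the number of steps. We have not considered the second primal-dual method or the treatment of free variables in [4, Sections 7.2 and 9], for which no theorem is stated there.

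The example of Section 5.1 uses a sequence $\{z_i\}$ chosen to cause failure. It shows that arbitrary dual slacks in a positive box require either a descent hypothesis or a change to the algorithm. It does not decide whether a particular dual update, such as a linesearch along $\Delta z_i$, makes the safeguard unnecessary.
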